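# Bisimulation distance to a source with an action gap bounds the cost of solving an MDP

Claude

*Autonomous unpublished manuscript*

**Categories and Subject Descriptors:** I.2.8 [Artificial Intelligence]: Problem Solving, Control Methods, and Search

**General Terms:** Algorithms, Theory

**Keywords:** Markov decision processes, bisimulation metrics, policy transfer, soft policy iteration

## 1. MAIN RESULTS

Transfer is meant to make a new task cheaper to solve. Castro & Precup (2010) match each state of a target Markov decision process (MDP) to the nearest state of a solved source in the bisimulation metric, and copy its action. If every target state is within $\delta$ of the source, each copied action loses at most $2\delta$. The whole policy then loses at most $2\delta H$, where $H=1/(1-\gamma)$ is the horizon (see also Tao, Xu & You, 2025).

This does not show that the target has become cheaper to solve. The guaranteed loss cannot be made arbitrarily small. Moreover, computing the metric is a robust control problem on pairs of states (Suilen & Pérez, 2026), which is larger than the target itself.

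We prove that a nearby source does reduce the cost. Suppose the tasks share their actions, and the source has $k$ states, in each of which the best action wins by at least $\beta$. Then the target can be solved to any accuracy with $k^2(1+\delta/\beta)$ policy evaluations, up to logarithmic factors. No state mapping is given, and no distance involving a target state is computed. For bounded $k$ and $\delta/\beta$, the running time is almost linear in the size of the target and polylogarithmic in the horizon.

By comparison, the general upper bounds for policy iteration that are polynomial in the size of the MDP carry a factor $H$ (Scherrer, 2016). Interior point methods solve about $\sqrt n$ linear systems for $n$ states (Lee & Sidford, 2014). Graur, Sidford & Tu (2026) review more recent algorithms. We know of no earlier bound for such targets that is both independent of $n$ and polylogarithmic in $H$. Section 3 shows that ordinary policy iteration, started from the transferred policy, can need $\Omega(H)$ evaluations when $k=\delta=\beta=1$.

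The source and the target have finite state sets $S_1$ and $S_2$, with $|S_1|=k$. They share a finite action set $A$ with $|A|\ge2$ and a discount $\gamma\in(0,1)$, and their rewards lie in $[0,1]$. We regard them as one MDP on $X=S_1\sqcup S_2$, with rewards $R$, transitions $P$ and optimal values $V^*,Q^*$. We write $P_af(x)$ for the mean of $f$ under $P(x,a)$, and $\|\cdot\|$ for the maximum norm.

Let $d$ be a pseudometric on $X$, with Kantorovich distance $W_d$. We require that for all $x,y$ some permutation $\rho$ of $A$ satisfies

$$|R(x,a)-R(y,\rho a)|+\gamma W_d\big(P(x,a),P(y,\rho a)\big)\le d(x,y)\quad\text{for all }a. \tag{1}$$

The bisimulation metric $d_\sim$ of Ferns, Panangaden & Precup (2004), with reward weight 1 and transition weight $\gamma$, satisfies (1) with $\rho$ the identity. Permutations also allow unknown, state-dependent relabelings of the actions.

The target is **$\delta$-close** if there is a map $\varphi:S_2\to S_1$ with $d(\varphi(t),t)\le\delta$ for all $t$. We set $\varphi(s)=s$ on $S_1$ and assume $\delta\le H$, which is no restriction for $d_\sim$. The source has **action gap** $\beta>0$ if, in every $s\in S_1$, all actions but one satisfy $Q^*(s,a)\le V^*(s)-\beta$. No gap is assumed in the target.

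**Soft policy iteration:** Consider any finite decision problem with real rewards $r(x,a)$ and nonnegative matrices $K_a$ whose row sums are at most $\gamma$. An MDP is the case $K_a=\gamma P_a$. At temperature $\tau>0$, the soft value $V_\tau$ is the fixed point of

$$Tf(x)=\tau\ln\sum_a e^{(r(x,a)+K_af(x))/\tau}.$$

The soft value $V^\pi_\tau$ of a randomized stationary policy solves the linear system

$$f(x)=\sum_a\pi(a|x)\big(r(x,a)-\tau\ln\pi(a|x)+K_af(x)\big).$$

Solving one such system, possibly with $\tau=0$, is an **evaluation**. It is standard that $V_\tau=\max_\pi V^\pi_\tau$ (Geist, Scherrer & Pietquin, 2019). The **loss** of $\pi$ is $\ell_\tau(\pi)=\|V_\tau-V^\pi_\tau\|$.

Let $G(f)$ be the policy with probabilities proportional to $e^{(r(x,a)+K_af(x))/\tau}$. A step of soft policy iteration replaces $\pi$ by $G(V^\pi_\tau)$. This method is known to converge at rate $\gamma$, and quadratically in a neighborhood that shrinks as $\gamma\to1$ (Cen et al., 2022; Liu, Li & Wei, 2024). For exact evaluations, our first theorem removes the discount altogether.

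**THEOREM 1.1.** *Let $g(\eta)=\eta-1+e^{-\eta}$. If $\ell_\tau(\pi)\le\tau\eta$ and $\|f-V^\pi_\tau\|\le\xi$, then*

$$\ell_\tau(G(f))\le\tau g(\eta)+4H\xi.$$

*For $\xi=0$, no smaller function than $g$ is valid for all discounts.*

Since $g(\eta)\le\eta^2/2$, exact iteration converges quadratically once the loss is below $\tau$. We write Improve$(\pi,D)$ for $\lceil2D/\tau\rceil$ steps starting from $\pi$. Unless stated otherwise, evaluations at temperature $\tau$ have accuracy $\tau/(32H)$.

**Continuation algorithm:** Theorem 1.1 needs a good initial policy, whereas a bisimulation metric supplies good values. Acting greedily on approximate values can multiply their error by $H$, so we lengthen the horizon gradually.

Given $v:X\to\mathbb R$, let *stage $j$* be the problem with

$$r(x,a)=R(x,a)+\gamma P_av(x)-v(x),\qquad K_a=\alpha_jP_a,\qquad \alpha_j=\min(\gamma,1-2^{-j}),$$

for $j=0,\dots,J=\lceil\log_2H\rceil$. *Continuation with bound $B$* starts from the policy $G(0)$, which is optimal at stage 0. At each later stage it calls Improve$(\pi,2B+2\tau)$.

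*Cooling with parameter $N$* then removes the regularization. Start at temperature $\theta=\tau$. While $(N+2)\theta>\varepsilon/2$, call Improve$(\pi,(N+2)\theta)$ at temperature $\theta/2$, and halve $\theta$. Finally, evaluate $\pi$ at temperature 0 to accuracy $\varepsilon/(4H)$ and return a greedy deterministic policy.

The shaped reward is that of Ng, Harada & Russell (1999). Cheng, Kolobov & Swaminathan (2021) combine shaping with a growing discount, and Li, Lan & Zhao (2024) use vanishing regularization. What is new here is the number of evaluations.

**THEOREM 1.2.** *In any finite MDP, and for any $\tau>0$:*

*(a) If $\|v-V_\tau\|\le D$, continuation with bound $2D$ returns a policy with $\ell_\tau\le\tau$ after $O((1+D/\tau)\ln 2H)$ evaluations.*

*(b) If $V_{2\tau}-V_\tau\le N\tau$, cooling turns any policy with $\ell_\tau\le\tau$ into a deterministic policy $\pi$ with $V^\pi\ge V^*-\varepsilon$. It uses $O\big((1+N)\ln(2+(1+N)\tau/\varepsilon)\big)$ evaluations.*

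**Refinement algorithm:** It remains to find $v$ without knowing $\varphi$. The idea is that continuation can become expensive only after it has revealed a reliable way to tell source states apart.

The input includes the restriction of $d$ to $S_1\times S_1$, and a function $w$ on $S_1$ with $V_\tau-2\tau\le w\le V_\tau$. Put $\Delta=\max(\delta,\tau)$. We maintain a partition $\mathcal P$ of $S_1$ and label every state of $X$ with a block. Initially there is one block. A round proceeds as follows.

1. Let $d_{\mathcal P}$ be the shortest-path distance on $S_1$ when edges within a block have length 0 and all other edges have length $d$. Set
$$v(s)=\min_{s'\in S_1}\{w(s')+d_{\mathcal P}(s,s')\}.$$
This function is constant on blocks. Extend it to $S_2$ through the labels.
2. Add to every stage an action *quit*, with reward $-\tau\ln H$ and matrix $K=0$. Run continuation on $X$ with bound $B=18k\Delta+\tau\ln H$.
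3. After each stage $j$, including stage 0, evaluate the current policy to obtain $\hat f_j$. Sort its values on the source states of each block. If two consecutive values in some block differ by more than $14\Delta$, split that block at their midpoint. Relabel each state carrying that label according to the side on which its value of $\hat f_j$ falls, and begin a new round.
4. If stage $J$ ends without a split, return $v$.

Splitting blocks by computed values goes back to Bertsekas & Castañon (1989) and Givan, Dean & Greig (2003). The formula for $v$ is a Lipschitz envelope in the manner of McShane (1934).

**THEOREM 1.3.** *For any source, any $\delta$-close target and any $\tau>0$, refinement returns $v$ with $\|v-V_\tau\|\le18k\Delta$ after $O\big(k(k\Delta/\tau+\ln H)\ln2H\big)$ evaluations.*

With Theorems 1.2(a) and 1.1, this solves the entropy-regularized target without any assumption on action gaps.

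**Transfer algorithm:** Set $\tau=\beta/(2\ln(H|A|))$. Run refinement with $w=V^*|_{S_1}$. Then run continuation without *quit*, with bound $36k\Delta$. Finally, run cooling with $N=2+2\delta/\tau$. The following is our main result.

**THEOREM 1.4.** *Suppose the source has $k$ states and action gap $\beta$, and the target is $\delta$-close. The inputs are the two models, $\delta$, $\beta$, an accuracy $\varepsilon\in(0,1)$, and the restrictions of $V^*$ and $d$ to the source. The transfer algorithm returns a deterministic policy with $V^\pi(t)\ge V^*(t)-\varepsilon$ for all $t\in S_2$, using*

$$O\!\left(k^2\Big(1+\frac\delta\beta\Big)\ln^2\frac{2H|A|}{\varepsilon}\right)$$

*evaluations. If the models have $m$ nonzero transition probabilities in total, a randomized implementation uses an expected*

$$k^2(1+\delta/\beta)\,m^{1+o(1)}\operatorname{polylog}\frac{2H}{\beta\varepsilon}$$

*arithmetic operations, counting $\exp$ and $\ln$ as single operations. If a map $\varphi$ is also given, the factor $k^2$ can be dropped from both bounds.*

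The source's values and internal distances are not included in these costs. They are computed once and serve for every target.

## 2. PROOFS

Every Bellman operator $F$ below is monotone and satisfies $F(f+c)\le Ff+\gamma c$ for constants $c\ge0$. Hence $Ff\le f+c$ implies that its fixed point is at most $f+Hc$. Likewise, $Ff\ge f-c$ implies that it is at least $f-Hc$. We refer to these facts as *comparison*.

**Proof of Theorem 1.1.** By scaling, take $\tau=1$. Write $V=V_\tau$ and $p=G(V)$, so that $\ln p(a|x)=r(x,a)+K_aV(x)-V(x)$. Substituting this into the evaluation equation of any policy $\mu$ shows that $L^\mu=V-V^\mu_\tau$ solves

$$L^\mu(x)=\mathrm{KL}\big(\mu(\cdot|x)\,\|\,p(\cdot|x)\big)+\sum_a\mu(a|x)K_aL^\mu(x). \tag{2}$$

Let $L=L^\pi$, which takes values in $[0,\eta]$, and let $\mu=G(f)$. Define

$$h(z)=z-e^{-\eta}(e^z-1).$$

On $[0,\eta]$ this function is concave and nondecreasing, with $h(0)=0$ and $h(\eta)=g(\eta)$. We show that $h\circ L$ is nearly a supersolution of (2).

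Fix $x$ and omit it from the policies. Put

$$z_a=K_aL(x),\qquad \hat z_a=K_a(V-f)(x),$$

$$b=-\ln\sum_ap_ae^{-z_a},\qquad \hat b=-\ln\sum_ap_ae^{-\hat z_a}.$$

Then $z_a,b\in[0,\eta]$, $|\hat z_a-z_a|\le\xi$ and $|\hat b-b|\le\xi$. Equation (2) for $\pi$ and the Gibbs variational inequality give

$$L(x)=\mathrm{KL}(\pi\|p)+\sum_a\pi_az_a\ge b.$$

Since $\mu_a=p_ae^{\hat b-\hat z_a}$, we also have

$$\mathrm{KL}(\mu\|p)=\hat b-\sum_a\mu_a\hat z_a\le b-\sum_a\mu_az_a+2\xi,$$

$$\sum_a\mu_ae^{z_a}\ge e^{b-2\xi}\ge e^b(1-2\xi).$$

Jensen's inequality, with the missing mass of $K_a$ placed at the value 0, gives $K_a(h\circ L)(x)\le h(z_a)$. Therefore

$$\begin{aligned}
\mathrm{KL}(\mu\|p)+\sum_a\mu_aK_a(h\circ L)(x)
&\le b+2\xi-e^{-\eta}\Big(\sum_a\mu_ae^{z_a}-1\Big)\\
&\le h(b)+2\xi+2\xi e^{b-\eta}\\
&\le h(L(x))+4\xi .
\end{aligned}$$

Comparison in (2) yields $L^\mu\le h\circ L+4H\xi\le g(\eta)+4H\xi$.

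For tightness, take one state and two actions. *Stay* has reward $\ln(1-q)$ and $K=\gamma$, while *leave* has reward $\ln q$ and $K=0$. Then $V=0$. A policy that leaves with probability $q'$ has loss $\mathrm{KL}(q'\|q)/(1-\gamma(1-q'))$.

If $q<e^{-\eta}$, continuity gives a policy with loss exactly $\eta$. Its successor has $q'=q/(q+(1-q)e^{-\gamma\eta})$. Let $\gamma\to1$ and then $q\to0$. We get $q'/q\to e^\eta$, and the successor's loss tends to $\eta-1+e^{-\eta}$. ∎

**LEMMA 2.1.** *If $\ell_\tau(\pi)\le D$, then Improve$(\pi,D)$ returns a policy with loss at most $\tau$. One more evaluation estimates $V_\tau$ to within $2\tau$.*

*Proof.* The chosen accuracy gives $4H\xi\le\tau/8$. For $\eta\ge1$ we have $g(\eta)+1/8\le\eta-1/2$. Thus a loss above $\tau$ falls by at least $\tau/2$ in each step, and a loss of at most $\tau$ remains so. The last evaluation adds an error smaller than $\tau$. ∎

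**LEMMA 2.2.** *Let $f_j$ be the soft value of stage $j<J$, with or without quit. If $\|f_j\|\le B$ and $\pi$ has loss at most $\tau$ at stage $j$, then $\pi$ has loss at most $2B+2\tau$ at stage $j+1$.*

*Proof.* Write $\alpha=\alpha_j$ and $\alpha'=\alpha_{j+1}$, so that $0\le\alpha'-\alpha\le1-\alpha'$. Set $P_{\rm quit}=0$. For every action,

$$\alpha'P_a(f_j+B)-\alpha P_af_j\le(\alpha'-\alpha)B+\alpha'B\le B.$$

Hence the operator of stage $j+1$ maps $f_j+B$ below itself, and $f_{j+1}\le f_j+B$.

Let $y$ and $y'$ be the soft values of $\pi$ at the two stages, and put $B'=B+\tau$. Then $y\ge f_j-\tau\ge-B'$, so

$$\alpha'P_a(y-B')-\alpha P_ay\ge-B'.$$

Comparison gives $y'\ge y-B'$. Thus $f_{j+1}-y'\le B+\tau+B'$. ∎

**Proof of Theorem 1.2.** (a) At stage $J$ the discount is $\gamma$, and shaping subtracts $v$ from the value of every policy. So losses at that stage are the losses in the original MDP, and $f_J=V_\tau-v$ has norm at most $D$. For every $j$,

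$$\alpha_jP_a(f_J+D)-\gamma P_af_J\le(\gamma-\alpha_j)D+\alpha_jD\le D.$$

Comparison gives $f_j\le f_J+D$, and symmetrically $f_j\ge f_J-D$. Hence $\|f_j\|\le2D$. By Lemmas 2.2 and 2.1, each stage ends with loss at most $\tau$ and takes $O(1+D/\tau)$ evaluations.

(b) Write $V^\pi_\theta=V^\pi+\theta E^\pi$, where $E^\pi\ge0$ is the expected discounted sum of the entropies of $\pi$. As a maximum of these affine functions, $V_\theta(x)$ is convex and nondecreasing in $\theta$, with $V_0=V^*$. Convexity gives $V_{2\theta}-V_\theta\le N\theta$ for all $\theta\le\tau$.

Suppose $\ell_\theta(\pi)\le\theta$. Then

$$\theta E^\pi=V^\pi_{2\theta}-V^\pi_\theta\le V_{2\theta}-V_\theta+\theta\le(N+1)\theta.$$

For $0\le\theta'\le\theta$ it follows that

$$V_{\theta'}-V^\pi_{\theta'}\le V_\theta-V^\pi_\theta+\theta E^\pi\le(N+2)\theta. \tag{3}$$

Taking $\theta'=\theta/2$, Lemma 2.1 shows that each halving preserves $\ell_\theta\le\theta$ and takes $\lceil4(N+2)\rceil$ evaluations. Taking $\theta'=0$ shows that the last policy satisfies $V^\pi\ge V^*-\varepsilon/2$.

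Let $\mu$ be greedy for a $\xi$-accurate estimate of $V^\pi$. The Bellman operator of $\mu$ maps $V^\pi$ to at least $V^\pi-2\xi$, so $V^\mu\ge V^\pi-2H\xi$. The choice $\xi=\varepsilon/(4H)$ finishes the proof. ∎

For Theorem 1.3, let $f_j$ be the soft value of stage $j$ with *quit*, and put $u_j=v+f_j$. Then $u_j$ is the fixed point of

$$F_ju(x)=\tau\ln\Big(\tfrac1He^{v(x)/\tau}+\sum_{a\in A}e^{(R(x,a)+(\gamma-\alpha_j)P_av(x)+\alpha_jP_au(x))/\tau}\Big).$$

**LEMMA 2.3.** *Let $Y$ be $S_1$ or $X$, and let $c\ge0$. If $|v(x)-v(y)|\le d(x,y)+c$ on $Y$, then $u_j$ satisfies the same inequality on $Y$. Also, at every temperature $\theta>0$, $|V_\theta(x)-V_\theta(y)|\le d(x,y)$ on $X$.*

*Proof.* The set $Y$ is closed under transitions. If $u$ satisfies the inequality, integration against an optimal coupling gives

$$|P_au(x)-P_{\rho a}u(y)|\le W_d\big(P(x,a),P(y,\rho a)\big)+c,$$

and the same holds for $v$. By (1), the terms of $F_ju(x)$ and $F_ju(y)$ can be paired so that their exponents differ by at most $(d(x,y)+c)/\tau$. Thus $F_j$ preserves the inequality. Iterating from $v$ and taking the limit proves the first claim. The same argument for $T$, with $c=0$ and initial function 0, proves the second. ∎

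**Proof of Theorem 1.3.** We maintain the invariant that the label of each $x$ is the block containing $\varphi(x)$. It holds initially. Consider a round in which it holds.

*Step 1: the target follows the source.* On $S_1$ we have $v\le w\le V_\tau$ and $|v(s)-v(s')|\le d_{\mathcal P}(s,s')\le d(s,s')$. The invariant gives $v=v\circ\varphi$, so $|v(x)-v(y)|\le d(x,y)+2\Delta$ on $X$. Applying Lemma 2.3 to $S_1$ and to $X$ yields

$$|u_j(s)-u_j(s')|\le d(s,s')\ \text{ on }S_1,\qquad |f_j(x)-f_j(\varphi(x))|\le3\Delta\ \text{ on }X. \tag{4}$$

*Step 2: three bounds.* The *quit* term gives $f_j\ge-\tau\ln H$. Dropping that term at stage $J$ gives $u_J\ge V_\tau$. On $S_1$, the inequality $v\le V_\tau$ gives

$$F_j(V_\tau+\tau)\le V_\tau+\tau\ln(1/H+e^\gamma)\le V_\tau+\tau(\gamma+1/H)=V_\tau+\tau.$$

Therefore

$$u_j\le V_\tau+\tau\quad\text{on }S_1. \tag{5}$$

*Step 3: every split is correct.* Suppose stage $j$ ends with loss at most $\tau$, as stage 0 does. Then $\|\hat f_j-f_j\|\le2\Delta$, and (4) gives $|\hat f_j(x)-\hat f_j(\varphi(x))|\le7\Delta$. In a split, every source value in the block is more than $7\Delta$ from the threshold. Hence $x$ and $\varphi(x)$ fall on the same side, and the invariant is preserved.

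*Step 4: without a split, the next stage is cheap.* Suppose stage $j$ ends with loss at most $\tau$ and produces no split. On a block $C$, the function $\hat f_j$ varies by at most $14\Delta(|C|-1)$. Since $v$ is constant on $C$, the function $u_j$ varies there by at most $18\Delta(|C|-1)$. The sum of these bounds over all blocks is at most $18\Delta(k-1)$.

For $s,s'\in S_1$, choose a $d_{\mathcal P}$-shortest path with as few edges as possible. It uses at most one internal edge of each block, because any return to a block can be replaced by one edge of length zero. Applying (4) to its other edges gives

$$u_j(s)\le u_j(s')+d_{\mathcal P}(s,s')+18\Delta(k-1).$$

By (5), $u_j(s')\le w(s')+3\tau$. Minimizing over $s'$ gives $f_j(s)\le3\tau+18\Delta(k-1)$. With (4) and Step 2, we obtain

$$-\tau\ln H\le f_j\le18k\Delta\quad\text{on }X. \tag{6}$$

Thus $\|f_j\|\le B$. If $j<J$, Lemmas 2.2 and 2.1 show that stage $j+1$ also ends with loss at most $\tau$. By induction, Steps 3 and 4 apply throughout the round.

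*Step 5: termination.* There are at most $k-1$ splits, and hence at most $k$ rounds. Each round uses $O((J+1)B/\tau)$ evaluations. In the last round, (6) gives $V_\tau-v\le f_J\le18k\Delta$. In the other direction, Lemma 2.3 gives

$$V_\tau(x)-v(x)\ge V_\tau(\varphi(x))-\delta-v(\varphi(x))\ge-\delta.$$

This proves the theorem. ∎

**Proof of Theorem 1.4.** Apply the soft Bellman operator at temperature $2\tau$ to $V^*$ on the source. By the action gap, the result is at most

$$V^*+2\tau\ln\big(1+|A|e^{-\beta/(2\tau)}\big)\le V^*+2\tau/H.$$

Comparison gives

$$V^*\le V_\tau\le V_{2\tau}\le V^*+2\tau\quad\text{on }S_1. \tag{7}$$

So $w=V^*|_{S_1}$ is a valid input for refinement. By (7) and Lemma 2.3, $V_{2\tau}-V_\tau\le2\tau+2\delta=N\tau$ on $X$. Correctness follows from Theorems 1.3 and 1.2.

At a source state of least value, every action has $Q^*\ge\gamma V^*$, so $\beta\le1$. Hence $(N+2)\tau=O(H)$. With $\Lambda=\ln(2H|A|/\varepsilon)$, both $\Delta/\tau$ and $N$ are $O((1+\delta/\beta)\Lambda)$. Adding the bounds of Theorems 1.3 and 1.2 gives $O(k^2(1+\delta/\beta)\Lambda^2)$ evaluations.

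If $\varphi$ is given, skip refinement and apply Theorem 1.2 to $v=V^*\circ\varphi$. By (7) and Lemma 2.3, we may take $D=\delta+2\tau$.

For the running time we use Theorem 2 of Ahmadinejad, Jambulapati, Saberi & Sidford (2019). Let $K\ge0$ have spectral radius below 1, with dimension and number of nonzeros at most $m$. Let $\kappa$ bound the $\ell_1$ and $\ell_\infty$ operator norms of $(I-K)^{-1}$. In time $m^{1+o(1)}\operatorname{polylog}(\kappa/\zeta)$, their algorithm produces with high probability a solver for $(I-K)z=b$ whose expected residual is at most $\zeta\|b\|_2$ in Euclidean norm.

Each of our evaluations has this form, with $\kappa\le|X|H$. All right-hand sides and all reciprocals of the required accuracies are polynomially bounded in $mH/(\beta\varepsilon)$. A residual of at most $\xi/H$ certifies accuracy $\xi$ and can be checked in time $O(m)$. By Markov's inequality, a suitably small $\zeta$ makes the expected number of attempts constant.

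Forming a policy and its linear system takes $O(m)$ operations, and sorting takes $O(k\log k)$ per stage. Step 1 of refinement takes $O(k^2+m)$ operations per round by Dijkstra's algorithm. These costs fit within the stated bound. ∎

## 3. EXAMPLES

The first example shows that initializing a standard solver with the transferred policy does not achieve Theorem 1.4.

**PROPOSITION 3.1.** *For every $H\ge4$ there are a source and a target with $k=\delta=\beta=1$ on which Howard's policy iteration, started from the transferred policy, is at least $1/2$ from optimal after each of its first $n=\lfloor H/4\rfloor$ iterations.*

*Proof.* We describe costs $1-R$. The source has one state $s$, in which action $a$ costs 0 and action $b$ costs 1. The target has a copy $z$ of this state, and states $t_0,\dots,t_n$.

- At $t_0$, both actions lead to $z$. Action $a$ costs 1 and action $b$ costs 0.
- At $t_i$ for $i\ge1$, action $a$ leads to $t_{i-1}$ at cost 0, and action $b$ leads to $z$ at cost $\gamma^{2i}$.

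Induction gives $d_\sim(s,t_i)\le1$, and the optimal cost is 0 everywhere. The transferred policy always plays $a$, so it costs $\gamma^i$ at $t_i$. The first iteration therefore switches every $t_i$ to $b$.

For $i\ge2$, state $t_i$ keeps $b$ as long as $t_{i-1}$ plays $b$, since $\gamma^{2i}<\gamma\cdot\gamma^{2i-2}$. Thus the states return to $a$ one at a time. After each of the first $n$ iterations, the cost at $t_n$ is $\gamma^{2n}\ge1-2n/H\ge1/2$. ∎

The next two reductions indicate what stronger statements would require. They are not unconditional lower bounds.

First, every MDP with rewards in $[0,1]$ is $H$-close to a one-state source in which one action pays 1 and the others pay 0. Replacing $\delta/\beta$ by $(\delta/\beta)^{1-c}$ in Theorem 1.4 would therefore solve every MDP with $H^{1-c}$ evaluations, up to logarithmic factors. We know of no such algorithm.

Second, take any MDP and replace its rewards by $1-(1-R)/H$. Add a copy of one action with reward 0. The result is within lax bisimulation distance 1 of the source in Proposition 3.1, because the lax metric may match many target actions to one source action. Extending Theorem 1.4 to the full lax metric would thus solve every MDP with polylogarithmically many evaluations. Without the added action, the same MDP is 1-close to a one-state source whose actions all tie. Simply dropping the gap assumption would have the same consequence.

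## 4. CONCLUSIONS AND FUTURE WORK

For a $k$-state source with action gap $\beta$, any $\delta$-close target can be solved to arbitrary accuracy with $k^2(1+\delta/\beta)$ evaluations, up to logarithmic factors. This improves on the horizon-dependent bound whenever that quantity is much smaller than $H$, and it requires no distances between the two tasks. The proof rests on a tight, discount-free recursion for soft policy iteration, which applies to every finite MDP.

The results assume a known target model and closeness at every target state, and we have not tested the algorithms empirically. It remains open whether the factor $k^2$ is needed, and whether a similar bound holds for the number of samples when the target must be learned.
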